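# On the convexity hidden in generalized convex interval-valued multiobjective optimization with uncertain constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** The approximate duality and saddle point theorems of Quan, An and Tuyen for robust interval-valued problems assume a generalized convexity. We ask how far from convex such a problem can be. We prove that its upper image is always convex, over any closed ground set. For regular data, the form of the assumption used in those theorems is equivalent to a derivative-free interpolation property, whose best uniform constant is the golden ratio. Under the Slater condition, weak $\mathcal E$-Pareto solutions are characterized by a Lagrangian inequality with at most $n$ scenarios, where $n$ is the number of variables. We determine exactly how fast the kernel may grow before convexity of the image and this scenario reduction fail. Finally, on a compact convex set, every smooth problem whose critical points are nondegenerate and strictly globally optimal becomes generalized convex after a rescaling of its values.

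**Keywords:** Generalized convexity, convexlike maps, approximate Pareto solutions, interval-valued optimization, robust optimization.

**MSC:** 90C29, 90C26, 90C46, 49J52.

## 1. Introduction

Imprecise objectives can be modelled by intervals, and imprecise constraints can be enforced for every scenario of an uncertainty set. Quan, An and Tuyen [17] combined the two models. They proved the existence of Karush–Kuhn–Tucker (KKT) pairs up to a precision $\mathcal E$. Under generalized convexity, they showed that such pairs are approximate solutions of a Wolfe-type dual and quasi-$\mathcal E$ Pareto saddle points.

Their generalized convexity replaces the vector $x-z$ in the subgradient inequalities by an unspecified *kernel* $\omega$ with $\|\omega\|\le\|x-z\|$; see [1, 2, 8] for related notions. Only the worst-case scenarios at $z$ are involved, and the ground set need be neither convex nor bounded. This suggests the question studied here.

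> *How nonconvex can a generalized convex problem be? Can it have a nonconvex Pareto front, or depend on more scenarios than a convex problem does?*

Without the bound on $\omega$, the condition is a form of Hanson's invexity [7]. Stationary points of weighted sums are then global minimizers [11, 18], and weak Pareto solutions minimize weighted sums [15]. For smooth data on a compact convex set this readily gives a convex upper image. The argument breaks down when infima are not attained, and it does not locate the interpolating points.

Yen and Sach [20] showed that the extended image of a Lipschitz invex map is a pseudoconvex set. Convexlikeness in the sense of Fan [5] has been obtained from algebraic identities for the kernel [12], locally under further restrictions [4], or from a convexifying change of variables [6]. For the difficulty of working with an unknown kernel, see [14].

We use none of these additional assumptions. We show that for all points $x,z$ of the ground set and all $t\in(0,1)$, some point $u$ has all its objective and worst-case constraint values below the corresponding convex combination, and satisfies

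$$\|u-z\|\le\gamma(t)\|x-z\|,\qquad \gamma(t):=\min\Big\{\frac{t}{1-t},\frac1t\Big\}\le\frac{1+\sqrt5}{2}.$$

The factor $\gamma(t)$ is optimal for every $t$. For regular data this property characterizes the form of generalized convexity that the duality proofs of [17] use. We also extend Levin's theorem [9] on the reduction of convex programs to $n$ constraints. Kernels of growth $\rho$ guarantee a convex image and this reduction if and only if $\int^\infty ds/\rho(s)=\infty$. In the decision space, by contrast, generalized convexity is very flexible. We are not aware of earlier results of these kinds.

Section 2 fixes the setting. Section 3 proves the interpolation theorem, and Section 4 treats duality with finitely many scenarios. Section 5 contains a converse to the saddle point theorem of [17] and the rescaling theorem. Section 6 concludes.

## 2. Preliminaries

The norm is Euclidean, $\mathbb B$ is the closed unit ball, $K^\circ$ is the polar cone of $K$, and $\Sigma$ is the unit simplex of $\mathbb R^{n+1}$. Vector inequalities and the positive part $y^+$ are taken componentwise.

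For a lower semicontinuous (l.s.c.) function $\phi$ finite at $z$, we write $\xi\in\widehat\partial\phi(z)$ if
$$\phi(u)\ge\phi(z)+\langle\xi,u-z\rangle+o(\|u-z\|).$$
The limiting subdifferential $\partial\phi(z)$ consists of the limits of $\xi_\nu\in\widehat\partial\phi(z_\nu)$ with $z_\nu\to z$ and $\phi(z_\nu)\to\phi(z)$. For the indicator function $\delta_S$ these two sets are the normal cones $\widehat N(z;S)$ and $N(z;S)$.

**Proposition 2.1** (see [13, Proposition 1.114, Theorems 3.36 and 3.46]).

1. *If $z$ is a local minimizer of $\phi$, then $0\in\partial\phi(z)$.*
2. *If $\phi_1$ is l.s.c. and $\phi_2$ is locally Lipschitz, then $\partial(\phi_1+\phi_2)(z)\subset\partial\phi_1(z)+\partial\phi_2(z)$.*
3. *For finitely many locally Lipschitz $\phi_k$, every element of $\partial(\max_k\phi_k)(z)$ is a convex combination of vectors $\xi_k\in\partial\phi_k(z)$, one for each index attaining the maximum at $z$.*

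Let $S\subset\mathbb R^n$ be nonempty and closed. As in [17], we consider

$$LU\text{-Min }\ (f_1(x),\dots,f_m(x))\quad\text{s.t.}\quad x\in\Omega:=\{x\in S: g_j(x,v)\le0\ \ \forall v\in\mathcal V_j,\ j=1,\dots,p\}.\tag{RMP}$$

Here $f_i=[f_i^L,f_i^U]$ has locally Lipschitz endpoints, and each $\mathcal V_j\subset\mathbb R^{n_j}$ is nonempty and compact. For intervals, $A\le_{LU}B$ means that both endpoints are ordered, and $A<^s_{LU}B$ that both are strictly ordered. Put

$$g_j(x):=\max_{v\in\mathcal V_j}g_j(x,v),\qquad \mathcal V_j(x):=\{v\in\mathcal V_j:g_j(x,v)=g_j(x)\}.$$

We keep the standing assumptions of [17] at every point. That is, $g_j(x,\cdot)$ is upper semicontinuous, $g_j(\cdot,v)$ is locally Lipschitz uniformly in $v$, and the multifunction $\partial_xg_j$ is closed at $(x,v)$ whenever $v\in\mathcal V_j(x)$. By the proof of [1, Theorem 3.3], they give

$$\partial g_j(z)\subset G_j(z):=\operatorname{co}\bigcup_{v\in\mathcal V_j(z)}\partial_xg_j(z,v).\tag{1}$$

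A precision $\mathcal E$ consists of intervals $\mathcal E_i=[\epsilon_i^L,\epsilon_i^U]\subset[0,\infty)$ with $\theta:=\sum_i(\epsilon_i^L+\epsilon_i^U)>0$. We set $\Omega_{\mathcal E}:=\{x\in S:g_j(x)\le\sqrt\theta\ \ \forall j\}$.

Write $g=(g_1,\dots,g_p)$ and
$$F:=(f_1^L,f_1^U,\dots,f_m^L,f_m^U,g_1,\dots,g_p).$$
The *upper image* of (RMP) is $\mathcal U:=F(S)+\mathbb R_+^{2m+p}$.

Let $\mathcal A$ be the compact disjoint union of $\{1,\dots,2m\}$ and the sets $\{j\}\times\mathcal V_j$. Put $h_a:=F_a$ for an endpoint index $a$, and $h_a:=g_j(\cdot,v)$ for a scenario $a=(j,v)$. Let $\mathcal A(z)$ consist of all endpoint indices and all $(j,v)$ with $v\in\mathcal V_j(z)$. A *selection at $z$* is a finite list of pairs $(a,\xi)$ with $a\in\mathcal A(z)$ and $\xi\in\partial h_a(z)$, in which no endpoint index is repeated.

**Definition 2.1.** The pair $(f,g)$ is *generalized convex on $S$* if, for all $x,z\in S$ and every selection at $z$, there is $\omega\in N(z;S)^\circ$ such that

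$$h_a(x)-h_a(z)\ge\langle\xi,\omega\rangle\quad\text{for each pair }(a,\xi)\text{ of the selection},\tag{2}$$
$$\|\omega\|\le\|x-z\|.\tag{3}$$

It is *weakly generalized convex on $S$* if this holds when, for each scenario $a=(j,v)$, the number $h_a(x)$ in (2) is replaced by $g_j(x)$.

**Remark 2.1.** The first notion is that of [17], imposed at every $z\in S$ as in [17, Theorem 4.1]. We read it as it is applied in the proofs there: one kernel serves any finite list of subgradients of the active constraints. It implies the weak notion, and the two coincide when the $\mathcal V_j$ are singletons. The proofs of [17, Theorems 4.1 and 5.1] use only the weak notion.

The data are *regular* if $N(z;S)=\widehat N(z;S)$ and $\partial h_a(z)=\widehat\partial h_a(z)$ for all $z\in S$ and $a\in\mathcal A(z)$. This holds, for instance, if $S$ is convex and each $h_a$ is the sum of a convex function and a $C^1$ function.

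## 3. A derivative-free characterization of generalized convexity

Let $H:\mathbb R^n\to\mathbb R^q$ be locally Lipschitz. For $\mu\in\mathbb R^q_+$, put $H^\mu:=\langle\mu,H\rangle+\delta_S$.

**Definition 3.1.** The map $H$ has the *interpolation property* if, for all $x,z\in S$ and $t\in(0,1)$, there is $u\in S$ with

$$H(u)\le(1-t)H(z)+tH(x),\qquad\|u-z\|\le\gamma(t)\|x-z\|.\tag{4}$$

The next lemma turns scalar estimates into a vector inequality. Its proof is in the spirit of the invariance and decrease principles of [3].

**Lemma 3.1.** *Let $z\in S$ and $b\in\mathbb R^q$, and let $\kappa:[0,\infty)\to(0,\infty)$ be continuous and nondecreasing. Assume that*

$$\langle\mu,H(u)-b\rangle\le\|\xi\|\,\kappa(\|u-z\|)\qquad\forall u\in S,\ \mu\in\mathbb R_+^q,\ \xi\in\partial H^\mu(u).\tag{5}$$

*If $t\in(0,1)$ and $R\in(0,\infty)$ satisfy $\int_0^Rd\tau/\kappa(\tau)=-\ln(1-t)$, then there is $u\in S$ with $\|u-z\|\le R$ and $H(u)\le(1-t)H(z)+tb$.*

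*Proof.* Define $r:[0,t]\to[0,R]$ by $\int_0^{r(s)}d\tau/\kappa(\tau)=-\ln(1-s)$. Then $r$ is $C^1$ and $r'(s)=\kappa(r(s))/(1-s)>0$. Put
$$y(s):=(1-s)H(z)+sb,\qquad D(u,s):=\|(H(u)-y(s))^+\|.$$

Fix $\eta>0$. The pairs $(u,s)\in S\times[0,t]$ with $\|u-z\|\le r(s)$ and $D(u,s)\le\eta$ form a compact set containing $(z,0)$. Choose such a pair with $s$ maximal. It suffices to prove that $s=t$, since we may then let $\eta\downarrow0$ in the compact set $S\cap(z+R\mathbb B)$.

Suppose that $s<t$. By maximality,

$$D(w,s')>\eta\quad\text{whenever } s<s'\le t,\ \ w\in S,\ \ \|w-u\|\le r(s')-r(s).\tag{6}$$

In particular, $D(u,s)=\eta$. Set
$$\mu:=\eta^{-1}(H(u)-y(s))^+,\qquad\beta:=\langle\mu,H(z)-b\rangle.$$
The function $y\mapsto\|y^+\|$ is differentiable at $H(u)-y(s)$ with gradient $\mu$. As $H$ is locally Lipschitz,

$$D(w,s')=\eta+\langle\mu,H(w)-H(u)\rangle+\beta(s'-s)+o(\|w-u\|+|s'-s|).\tag{7}$$

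Taking $w=u$ in (6) and (7) gives $\beta\ge0$. For $w\in S\setminus\{u\}$ near $u$, choose $s'$ with $r(s')-r(s)=\|w-u\|$. Then (6) and (7) give
$$\langle\mu,H(w)-H(u)\rangle\ge-\Big(\frac{\beta}{r'(s)}+o(1)\Big)\|w-u\|.$$

Hence $u$ is a local minimizer of $H^\mu+\sigma\|\cdot-u\|$ for every $\sigma>\beta/r'(s)$. By Proposition 2.1, $\partial H^\mu(u)$ has an element of norm at most $\sigma$. Applying (5) and letting $\sigma\downarrow\beta/r'(s)$, we obtain
$$\langle\mu,H(u)-b\rangle\le\frac{\beta\,\kappa(r(s))}{r'(s)}=(1-s)\beta.$$
On the other hand,
$$\langle\mu,H(u)-b\rangle=\langle\mu,H(u)-y(s)\rangle+\langle\mu,y(s)-b\rangle=\eta+(1-s)\beta,$$
which is a contradiction. ∎

**Theorem 3.1.** *The map $H$ has the interpolation property if and only if*

$$\langle\mu,H(x)-H(z)\rangle\ge-\|\xi\|\,\|x-z\|\qquad\forall x,z\in S,\ \mu\in\mathbb R^q_+,\ \xi\in\partial H^\mu(z).\tag{8}$$

Condition (8) says that every approximately stationary point of a weighted sum is a global quasi solution with the same precision.

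*Proof.* Assume (8). We may suppose that $d:=\|x-z\|>0$. Then (5) holds with $b=H(x)$ and $\kappa(\tau)=d+\tau$. Lemma 3.1 gives a point satisfying the first inequality of (4) within distance $td/(1-t)$ of $z$. Exchanging $(z,t)$ with $(x,1-t)$ gives another such point within distance $(1-t)d/t$ of $x$, hence within distance $d/t$ of $z$. One of these two points satisfies (4).

Conversely, let $u_t$ satisfy (4). For $\xi\in\widehat\partial H^\mu(z)$ and $t\downarrow0$,
$$t\langle\mu,H(x)-H(z)\rangle\ge\langle\mu,H(u_t)-H(z)\rangle\ge-\frac{t}{1-t}\|\xi\|\,\|x-z\|+o(t).$$
This proves (8) for $\xi\in\widehat\partial H^\mu(z)$. Passing to the limit in $(z,\xi)$ gives the general case. ∎

We can now answer the first part of our question.

**Theorem 3.2.** *If $(f,g)$ is weakly generalized convex on $S$, then $F$ has the interpolation property. Thus, for all $x,z\in S$ and $t\in(0,1)$, some $u\in S$ with $\|u-z\|\le\gamma(t)\|x-z\|$ satisfies*
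$$f_i(u)\le_{LU}(1-t)f_i(z)+tf_i(x),\qquad g_j(u)\le(1-t)g_j(z)+tg_j(x)\qquad\forall i,j.$$
*In particular, $\mathcal U$ is convex. Conversely, if the data are regular and $F$ has the interpolation property, then $(f,g)$ is weakly generalized convex on $S$.*

*Proof.* Let $\xi\in\partial F^\mu(z)$. By Proposition 2.1 and (1),
$$\xi=\sum_l\nu_l\xi_l+\omega^*,$$
where $\omega^*\in N(z;S)$, the pairs $(a_l,\xi_l)$ form a selection at $z$, and the weights $\nu_l\ge0$ belonging to the $k$th component of $F$ add up to $\mu_k$. Given $x\in S$, take a kernel $\omega$ for this selection. Since $\langle\omega^*,\omega\rangle\le0$,

$$\langle\mu,F(x)-F(z)\rangle\ge\langle\xi-\omega^*,\omega\rangle\ge-\|\xi\|\,\|\omega\|.\tag{9}$$

By (3), Theorem 3.1 applies.

For the converse, let $u_t$ satisfy (4) with $H=F$. Let $\omega$ be a cluster point of $(u_t-z)/t$ as $t\downarrow0$. Then $\|\omega\|\le\|x-z\|$ and $\omega\in\widehat N(z;S)^\circ=N(z;S)^\circ$.

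Take $a\in\mathcal A(z)$ and $\xi\in\partial h_a(z)=\widehat\partial h_a(z)$, and let $F_k$ be the component to which $a$ belongs. Since $h_a\le F_k$, with equality at $z$,
$$\langle\xi,u_t-z\rangle\le F_k(u_t)-F_k(z)+o(t)\le t\,(F_k(x)-h_a(z))+o(t).$$
Hence $\langle\xi,\omega\rangle\le F_k(x)-h_a(z)$, as required. ∎

**Remark 3.1.** The objective values attainable on $\Omega$, together with all larger vectors, form a slice of $\mathcal U$. In this sense the Pareto front is convex.

Theorem 3.2 also repairs almost feasible points. Suppose that $\hat x\in S$ and $g_j(\hat x)\le-\beta<0$ for all $j$, and take $t=\sqrt\theta/(\beta+\sqrt\theta)$. Then every $z\in\Omega_{\mathcal E}$ lies within distance $\sqrt\theta\,\|\hat x-z\|/\beta$ of a point $u\in\Omega$ with $f_i(u)\le_{LU}(1-t)f_i(z)+tf_i(\hat x)$ for all $i$. The distance estimate is Robinson's error bound for convex systems [19], with the same constant.

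The following example shows that $\gamma(t)$ cannot be lowered for any $t$.

**Example 3.1.** Let $S=(-\infty,0]\cup[1,\infty)$. Choose $\phi\in C^1(\mathbb R)$ with $\phi(x)=0$ for $x\le0$ and $\phi(x)=1/x$ for $x\ge1$. Put $f_1=[\phi,\phi]$ and $g_1(x,v)=\phi(1-x)$.

If $x$ and $z$ lie on the same half-line, then $\omega=x-z$ is a kernel. If $x\le0$ and $z\ge1$, then $\omega=z$ is a kernel, because
$$\phi(x)-\phi(z)=-1/z=\phi'(z)\,z,\qquad g_1(x)-g_1(z)>0=g_1'(z)\,z.$$
The remaining case follows from the symmetry $x\mapsto1-x$. So $(f,g)$ is generalized convex on $S$.

For $z=1$ and $x=0$, an interpolating point $u$ must satisfy $\phi(u)\le1-t$ and $\phi(1-u)\le t$. Thus either $u-1\ge t/(1-t)$ or $1-u\ge1/t$.

The next example shows that Theorem 3.2 does not come from a change of variables as in [6].

**Example 3.2.** Let $S=\mathbb R^2$, $\phi(x)=x_1^2x_2^2$, $f_1=[\phi,\phi+1]$ and $g_1\equiv-1$. To check generalized convexity we may assume, by symmetry, that $z\ge0$. Put $w_k=\min\{|x_k|,z_k\}$ and $\omega=w-z$. Then $\omega\le0$ and $\|\omega\|\le\|x-z\|$. The Hessian of $\phi$ has nonnegative entries on $\mathbb R_+^2$, so $\phi$ is convex on the segment $[z,w]$. Therefore
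$$\phi(x)\ge\phi(w)\ge\phi(z)+\langle\nabla\phi(z),\omega\rangle.$$

The minimizers of $\phi$ form the union of the two axes. Removing the origin leaves four components, so this set is not homeomorphic to a convex set. Hence no homeomorphism makes $\phi$ convex.

## 4. Approximate duality theorems with finitely many scenarios

We now determine how much of the bound (3) is needed. Let $\rho:[0,\infty)\to(0,\infty)$ be continuous and nondecreasing.

**Definition 4.1.** The pair $(f,g)$ is *$\rho$-generalized convex on $S$* if it satisfies the definition of generalized convexity with (3) replaced by $\|\omega\|\le C_x\,\rho(\|z\|)$, where $C_x>0$ depends only on $x$.

Generalized convexity implies this property with $\rho(s)=1+s$. That function satisfies

$$\int_0^\infty\frac{ds}{\rho(s)}=\infty,\tag{10}$$

a condition familiar from global inversion theorems [16]. The perturbation used in the next proof follows the idea of Zhong's weighted variational principle [21].

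**Theorem 4.1.** *Let $(f,g)$ be $\rho$-generalized convex on $S$, and let (10) hold. Then $\mathcal U$ is convex. Moreover, let $c\in\mathbb R^{2m}$, and put $c_a:=0$ for every scenario $a$. Then there are $a_0,\dots,a_n\in\mathcal A$ and $\mu\in\Sigma$ such that*

$$\inf_{x\in S}\ \max_{a\in\mathcal A}\,(h_a(x)-c_a)=\inf_{x\in S}\ \sum_{l=0}^n\mu_l\,(h_{a_l}(x)-c_{a_l}).\tag{11}$$

*Proof.* Fix $x,z\in S$. Inequality (9), applied at an arbitrary point $u\in S$ in place of $z$, gives (5) for $H=F$, $b=F(x)$ and $\kappa(\tau)=C_x\rho(\|z\|+\tau)$. By (10), the number $R$ in Lemma 3.1 exists for every $t\in(0,1)$. Hence $\mathcal U$ is convex.

Put $\Phi:=\max_a(h_a-c_a)$ and $\beta:=\inf_S\Phi$. The right side of (11) never exceeds $\beta$, so we may assume that $\beta>-\infty$. The function
$$P(u):=\int_0^{\|u\|}\frac{ds}{\rho(s)}$$
is Lipschitz, satisfies $\partial P(u)\subset\rho(\|u\|)^{-1}\mathbb B$, and is coercive by (10). So, for each $\eta>0$, the function $\Phi+\eta P$ has a minimizer $z$ on $S$.

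Now $\Phi$ is the maximum of the $2m$ functions $F_k-c_k$ and the $p$ functions $g_j$. By Proposition 2.1 and (1), there are a selection $(a_l,\xi_l)$ at $z$, convex weights $\mu_l$ and $\omega^*\in N(z;S)$ with
$$h_{a_l}(z)-c_{a_l}=\Phi(z)\quad\forall l,\qquad\Big\|\sum_l\mu_l\xi_l+\omega^*\Big\|\le\frac{\eta}{\rho(\|z\|)}.$$
By Carathéodory's theorem, at most $n+1$ of the pairs are needed. For any $x\in S$, a kernel $\omega$ for this selection gives

$$\sum_l\mu_l(h_{a_l}(x)-c_{a_l})\ge\Phi(z)+\Big\langle\sum_l\mu_l\xi_l+\omega^*,\omega\Big\rangle\ge\beta-\eta\,C_x.\tag{12}$$

Pad the list with zero weights to length $n+1$. The weights and indices do not depend on $x$, and they converge in the compact set $\Sigma\times\mathcal A^{n+1}$ along some sequence $\eta\downarrow0$. For fixed $x$, the function $a\mapsto h_a(x)-c_a$ is upper semicontinuous. Taking the upper limit in (12) shows that the limiting combination is at least $\beta$ at every $x\in S$. ∎

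Call $\bar x\in\Omega_{\mathcal E}$ an *almost weak $\mathcal E$-Pareto solution* if no $x\in\Omega$ satisfies
$$f_i(x)<^s_{LU}f_i(\bar x)-\mathcal E_i=[f_i^L(\bar x)-\epsilon_i^U,\ f_i^U(\bar x)-\epsilon_i^L]\qquad\forall i.$$
This class contains the $\mathcal E$-Pareto and the almost $\mathcal E$-Pareto solutions of [17]. The *Slater condition* asks for a point $\hat x\in S$ with $g_j(\hat x)<0$ for all $j$.

**Corollary 4.1** ($\mathcal E$-duality with $n$ scenarios). *Assume the hypotheses of Theorem 4.1 and the Slater condition. Let $\bar x\in\Omega_{\mathcal E}$, and let $c\in\mathbb R^{2m}$ list the endpoints of the intervals $f_i(\bar x)-\mathcal E_i$. Then $\bar x$ is an almost weak $\mathcal E$-Pareto solution if and only if there are $\alpha\in\mathbb R_+^{2m}\setminus\{0\}$, scenarios $v_l\in\mathcal V_{j_l}$ and numbers $\lambda_l\ge0$, $l=1,\dots,n$, such that*

$$\sum_{k=1}^{2m}\alpha_kF_k(x)+\sum_{l=1}^n\lambda_l\,g_{j_l}(x,v_l)\ge\langle\alpha,c\rangle\qquad\forall x\in S.\tag{13}$$

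*In that case $\bar x$ remains such a solution when all other scenarios are discarded.*

*Proof.* If $\bar x$ is such a solution, the left side of (11) is nonnegative. So the combination on the right side is nonnegative on $S$. Evaluating it at $\hat x$ shows that some endpoint index has positive weight. At most $n$ of the indices are therefore scenarios, and (13) follows.

Conversely, (13) excludes every $x\in S$ that satisfies the $n$ selected constraints and has $F_k(x)<c_k$ for all $k\le2m$. ∎

The number $n$ is already necessary for minimizing $x_1+\dots+x_n$ subject to $-x_k\le0$, $k=1,\dots,n$. Condition (10) is sharp as well.

**Theorem 4.2.** *The following assertions about $\rho$ are equivalent.*

1. *Condition (10) holds.*
2. *Every $\rho$-generalized convex problem (RMP) has a convex upper image.*
3. *In every $\rho$-generalized convex problem satisfying the Slater condition, and for every $\mathcal E$, each almost weak $\mathcal E$-Pareto solution remains one for some finite set of scenarios.*

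*If (10) fails, then assertions 2 and 3 already fail for $C^1$ data on $S=\mathbb R^2$ with $m=p=1$.*

*Proof.* By Theorem 4.1 and Corollary 4.1, only the last statement needs proof. Suppose that the integral converges, and put
$$\chi(s):=\int_s^\infty\frac{d\tau}{\rho(|\tau|)},\qquad s\in\mathbb R.$$
This $C^1$ function is positive and bounded, and it tends to $0$ as $s\to+\infty$. Define $f_1=[\phi,\phi]$ and $g_1$ by
$$\phi(x)=\chi(x_1)-\sin x_2,\qquad g_1(x,v)=\chi(x_1)+\cos(x_2-v)-1,\quad v\in[0,\pi].$$

Choose $B$ with $|h_a|\le B$ for all $a$. The vector $\omega=(2B\rho(|z_1|),0)$ satisfies
$$\langle\nabla h_a(z),\omega\rangle=-2B\le h_a(x)-h_a(z).$$
Thus $(f,g)$ is $\rho$-generalized convex. If $\sin x_2\ge0$, then $g_1(x)=\chi(x_1)>0$. Consequently $\sin x_2<0$ on $\Omega$, and

$$\phi>0\quad\text{on }\Omega.\tag{14}$$

Fix $s$ with $\delta:=\chi(s)<1/4$. At $(s,\pi/2)$ and at $\bar x:=(s,-\pi/2)$, the pair $(\phi,g_1)$ takes the values $(\delta-1,\delta)$ and $(\delta+1,\delta-1)$. Their combination with weights $3/4$ and $1/4$ is $(\delta-\frac12,\delta-\frac14)$, which has negative components. By (14), $\mathcal U$ is not convex.

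The point $\bar x$ is a Slater point. Take $\mathcal E_1=[\phi(\bar x),\phi(\bar x)]$, so that $f_1(\bar x)-\mathcal E_1=[0,0]$. By (14), $\bar x$ is an almost weak $\mathcal E$-Pareto solution. Given finitely many scenarios, choose $x_2\in(0,\pi)$ different from all of them. For large $x_1$, the point $x$ satisfies the corresponding constraints and has $\phi(x)<0$. So assertion 3 fails. ∎

## 5. Quasi-$\mathcal E$ Pareto saddle points and rescaling

Following [17], a pair $(z,\lambda)\in\Omega_{\mathcal E}\times\mathbb R_+^p$ is a *KKT pair up to $\mathcal E$* if $\lambda_j>0$ exactly when $g_j(z)>0$, and

$$0\in\sum_{k=1}^{2m}\partial F_k(z)+\sum_{j=1}^p\lambda_jG_j(z)+N(z;S)+\sqrt\theta\,\mathbb B.\tag{15}$$

Write $(\epsilon_1,\dots,\epsilon_{2m}):=(\epsilon_1^L,\epsilon_1^U,\dots,\epsilon_m^L,\epsilon_m^U)$. The Lagrangian of [17], centred at $(z,\lambda)$, has the components
$$\mathcal L_k(x,\lambda'):=F_k(x)+\frac{\langle\lambda',g(x)\rangle}{2m}+\frac{\epsilon_k}{\sqrt\theta}\big(\|x-z\|-\|\lambda'-\lambda\|_1\big),\qquad k\le 2m.$$
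The pair $(z,\lambda)$ is a *quasi-$\mathcal E$ Pareto saddle point* if $\lambda$ is Pareto maximal for $\mathcal L(z,\cdot)$ on $\mathbb R^p_+$ and $z$ is Pareto minimal for $\mathcal L(\cdot,\lambda)$ on $S$. We let $x$ range over $S$, rather than over $\mathbb R^n$ as in [17], because generalized convexity gives no information outside $S$.

Consider the following property.

**(SP)** For every $\mathcal E$ and every $b\in\mathbb R^p$, each KKT pair up to $\mathcal E$ of the problem with constraint functions $g_j(x,v)-b_j$ is a quasi-$\mathcal E$ Pareto saddle point of that problem.

The first assertion below is essentially [17, Theorem 5.1]. The other two are converses to it.

**Theorem 5.1.**

1. *Weak generalized convexity on $S$ implies (SP).*
2. *If (SP) holds, then $g$ has the interpolation property. In particular, the feasible right-hand sides $b$ form a convex set.*
3. *If (SP) holds and the endpoint functions differ from one another by constants, then $F$ has the interpolation property. For regular data of this kind, (SP) is therefore equivalent to weak generalized convexity on $S$.*

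*Proof.* (1) The hypothesis is unaffected by $b$, so take $b=0$. At a KKT pair, (15) and the computation in (9) show that $z$ minimizes $\sum_k\mathcal L_k(\cdot,\lambda)$ on $S$. The sign conditions and $g_j(z)\le\sqrt\theta$ give
$$\langle\lambda'-\lambda,g(z)\rangle\le\sqrt\theta\,\|\lambda'-\lambda\|_1\qquad\forall\lambda'\ge0.$$
Thus $\lambda$ maximizes $\sum_k\mathcal L_k(z,\cdot)$, and both Pareto conditions follow.

(2) Suppose that $z\in S$ and $\lambda\ge0$ satisfy (15) with a number $\sigma>0$ in place of $\sqrt\theta$. Take $\epsilon_k=\sigma^2/(2m)$ for all $k$. Take $b_j=g_j(z)-\sigma$ if $\lambda_j>0$, and $b_j=g_j(z)$ otherwise. Then $(z,\lambda)$ is a KKT pair of the shifted problem, and (SP) gives

$$2m\max_{k\le2m}\,[F_k(x)-F_k(z)]+\langle\lambda,g(x)-g(z)\rangle+\sigma\|x-z\|\ge0\qquad\forall x\in S.\tag{16}$$

Now let $\mu\in\mathbb R^p_+$ and $\xi\in\partial g^\mu(z)$. Let $K$ exceed the norm of some element of $\sum_{k\le2m}\partial F_k(z)$. By Proposition 2.1 and (1), we may use (16) with $\lambda=s\mu$ and $\sigma=s\|\xi\|+K$ for any $s>0$. Dividing by $s$ and letting $s\to\infty$ gives (8) for $H=g$. Theorem 3.1 then applies.

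(3) Let $\mu=(\alpha,\lambda)\in\mathbb R^{2m}_+\times\mathbb R_+^p$ and $\xi\in\partial F^\mu(z)$. The case $\alpha=0$ was just treated. Otherwise, scale $\mu$ and $\xi$ so that $\sum_k\alpha_k=2m$. Then $\sum_k\alpha_kF_k$ and $\sum_{k\le2m}F_k$ differ by a constant. Hence (16) holds for every $\sigma>\|\xi\|$, which gives (8) for $H=F$. Theorems 3.1 and 3.2 finish the proof. ∎

Some restriction on the objectives is needed in assertion 3. If $f_1=[\phi,\phi]$, $f_2=-f_1$ and $g_1$ is constant, then (SP) holds for every $\phi$.

We finish by showing that generalized convexity, and with it (SP), can often be produced by a change of scale. For $M>0$, put
$$\psi_M(s):=\frac{e^{Ms}-1}{M}.$$
This function is increasing and convex in $s$, nondecreasing in $M$, and zero at $s=0$. Replacing every $h_a$ by $\psi_M\circ h_a$ preserves $\Omega$, the active scenarios and the exact Pareto solutions. Rescaling has long been used to convexify Pareto fronts [10]. Here it produces a kernel satisfying (3) for all pairs of points at once.

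Assume that $S$ is compact and convex. Assume also that $h_a(x)$, $\nabla h_a(x)$ and $\nabla^2h_a(x)$ exist and are jointly continuous in $(x,a)$. A *critical system* consists of a point $z\in S$, at most $n+1$ indices $a_l\in\mathcal A(z)$ and weights $\mu_l>0$ with $-\sum_l\mu_l\nabla h_{a_l}(z)\in N(z;S)$.

**Theorem 5.2.** *In this setting, suppose that every critical system satisfies:*

- **(H1)** $\max_l\,[h_{a_l}(x)-h_{a_l}(z)]>0$ *for all* $x\in S\setminus\{z\}$;
- **(H2)** $\sum_l\mu_l\langle\nabla^2h_{a_l}(z)w,w\rangle>0$ *for every $w\neq0$ orthogonal to all* $\nabla h_{a_l}(z)$.

*Then, for all sufficiently large $M$, the problem with data $\psi_M\circ h_a$ is generalized convex on $S$.*

*Proof.* For $x,z\in S$, $a_0,\dots,a_n\in\mathcal A(z)$ and $\mu\in\Sigma$, put
$$r=\|x-z\|,\quad d_l=h_{a_l}(x)-h_{a_l}(z),\quad \zeta=\sum_l\mu_l\nabla h_{a_l}(z),\quad\sigma=\operatorname{dist}(-\zeta,N(z;S)).$$
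Let $W:=N(z;S)^\circ\cap r\mathbb B$. Then $x-z\in W$, and Moreau's decomposition gives $\min_{\omega\in W}\langle\zeta,\omega\rangle=-\sigma r$. We claim that, for all large $M$ and all such choices,

$$\sum_l\mu_l\psi_M(d_l)\ge-\sigma r.\tag{17}$$

The claim implies the theorem. Indeed, by (17) and the minimax theorem on $\Sigma\times W$, any $n+1$ of the inequalities
$$\psi_M(h_a(x)-h_a(z))\ge\langle\nabla h_a(z),\omega\rangle,\qquad a\in\mathcal A(z),$$
have a common solution in $W$. By Helly's theorem, all of them do. Multiplying by $e^{Mh_a(z)}$ gives (2) for the rescaled data.

Suppose that (17) fails along a sequence with $M\to\infty$; we omit the sequence index. Then $r>0$. Passing to a subsequence, we may assume that $x,z,a_l,\mu$ converge to $\bar x,\bar z,\bar a_l,\bar\mu$, and that $(x-z)/r\to w$.

Taylor's formula gives $\sum_l\mu_ld_l\ge-\sigma r-Cr^2$ with a fixed $C>0$. By Jensen's inequality and the failure of (17),
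$$e^{-M(\sigma r+Cr^2)}<1-M\sigma r.$$
Thus $M\sigma r<1$. Since $-\ln(1-y)\ge y+y^2/2$ on $[0,1)$, we get $\sigma^2<2C/M\to0$. The maps $N(\cdot;S)$ and $\mathcal A(\cdot)$ have closed graphs. Hence $\bar z$ and the indices $\bar a_l$ with $\bar\mu_l>0$ form a critical system.

If $\bar x\ne\bar z$, then (H1) gives an index $l$ for which both $\mu_l$ and $d_l$ have positive limits. As $\psi_M\ge-1/M$, the left side of (17) tends to $+\infty$. This contradicts the failure of (17).

If $\bar x=\bar z$, then $r\to0$. Fix $M'>0$. For $M\ge M'$,
$$\sum_l\mu_l\psi_{M'}(d_l)\le\sum_l\mu_l\psi_M(d_l)<-\sigma r\le\langle\zeta,x-z\rangle.$$
Expand the left side to second order, cancel the linear term and divide by $r^2/2$. In the limit,
$$\sum_l\bar\mu_l\Big[\langle\nabla^2h_{\bar a_l}(\bar z)w,w\rangle+M'\langle\nabla h_{\bar a_l}(\bar z),w\rangle^2\Big]\le0.$$
Since $M'$ is arbitrary, the unit vector $w$ is orthogonal to every gradient with $\bar\mu_l>0$, and the Hessian term is nonpositive. This contradicts (H2). ∎

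**Remark 5.1.** Condition (H1) with $\ge$ in place of $>$ is necessary for the conclusion. To see this, sum the rescaled inequalities (2) with the weights $\mu_le^{-Mh_{a_l}(z)}$.

Both (H1) and (H2) hold when all Hessians are positive definite. They are preserved by every $C^2$ diffeomorphism that equals the identity outside a compact subset of the interior of $S$. So every such deformation of a strongly convex problem, however twisted, is generalized convex after rescaling.

## 6. Conclusions

Generalized convex robust interval-valued problems are convex in the image space. Under the Slater condition, their almost weak $\mathcal E$-Pareto solutions have Lagrangian certificates with $n$ scenarios. On unbounded sets the bound on the kernel is responsible for both facts, and (10) describes exactly how far it can be relaxed. In the decision space these problems can be far from convex, and need not be convex in any coordinates. Example 3.1 uses a disconnected ground set, and we do not know whether $\gamma(t)$ can be lowered for smooth data on convex sets.
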